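# Byzantine-Robust Federated Learning with Optimal Error under Loss Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with Byzantine clients, differences between the honest clients create an error floor. Parsa et al. (2025) bound the bias of an aggregator with learnable weights by a *sum* of a gradient-heterogeneity term and a loss-heterogeneity term. We show that the optimal error is a *minimum* of two such terms. Let $b<n/2$ of the $n$ clients be Byzantine. Suppose the honest losses are $L$-smooth, their mean absolute deviation is at most $\varepsilon$, and their gradient covariance has norm at most $G^2$. Then the minimax floor for the squared gradient norm is
$$\Theta\Big(\frac{b}{n-2b}\min\{G^2,\,L\varepsilon\}\Big).$$
If $\varepsilon$ bounds the standard deviation of the losses and $n\ge3b$, the coefficient of $L\varepsilon$ improves to $(b/n)^{3/2}$, which is again optimal. A single polynomial-time rule attains these bounds. It knows only $b$, reads only gradients, and averages exactly $n-b$ clients. We also give high-probability resilience and convergence guarantees for mini-batch gradients.

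## 1 Introduction

In FL, a server trains a model by repeatedly combining gradients that clients compute on their own data. One Byzantine client can move a plain average anywhere, so the server needs a robust aggregation rule (Blanchard et al., 2017). With heterogeneous data, some error remains under every rule.

The best known guarantees express this error through the covariance $\Sigma$ of the honest gradients. Let $\kappa=b/(n-2b)$. For $b/n$ bounded away from $1/2$, nearest neighbor mixing (NNM) achieves squared error $O(\kappa\operatorname{tr}\Sigma)$ (Allouah et al., 2023a). The exponential-time rule SMEA (Allouah et al., 2023b) and the efficient filter CAF (Allouah et al., 2025) achieve $O(\kappa\|\Sigma\|)$. Given a covariance bound, sum-of-squares methods attain this order for all $b<n/2$ (Chen et al., 2025). These bounds are tight when only the dispersion of the gradients is constrained (Karimireddy et al., 2022; Allouah et al., 2023a). Recent work sharpens coefficients and convergence rates within the same framework (Bareilles et al., 2026; Gaucher et al., 2026; Ruan et al., 2026).

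The closest work to ours is FedLAW (Parsa et al., 2025), which learns aggregation weights on a sparse capped simplex. Its analysis also involves the heterogeneity $\varepsilon$ of the loss values, which its authors measure to be small even on strongly non-IID data. Let $H^2$ bound $\operatorname{tr}\Sigma$ and let $\nu^2$ bound the noise variance. Their resilience theorem (Theorem 2 there) bounds the squared bias by a quantity that is at least
$$2b\,\big(L\varepsilon+2H^2+2\nu^2\big)+\frac{4b^2}{n-b}H^2 .\tag{1}$$
This grows with the number of attackers even when their fraction is fixed. It also cannot exploit a small $\varepsilon$ when $H$ is large, and it requires Byzantine gradients to be no longer than the longest honest one.

**Contributions.** We show that similar losses can substitute for similar gradients.

- We formulate weight learning as a convex problem over *pairs* of clients, and round its solution into FedLAW's weight set in polynomial time.
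- Theorem 1 replaces (1) by $O(\kappa\min\{\|\Sigma\|,L\varepsilon\}+\kappa\nu^2)$, against unrestricted attackers. The $L\varepsilon$ branch requires loss similarity near the current model. Theorem 2 gives convergence, and Theorem 3 shows that the floor is optimal for every $b<n/2$.
- Under a second-moment bound on the losses, the error scales as $(b/n)^{3/4}$. We give instances on which NNM and SMEA have error of order at least $(b/n)^{1/2}$.

Efficiency is a real obstacle here. Known efficient estimators that beat the square-root rate use extra structure, such as certifiably bounded higher moments. There is evidence that stability of subset means alone does not suffice (Hopkins & Li, 2019). Our main tool, Lemma 3, shows that smoothness and loss similarity together provide a semidefinite certificate.

## 2 Notation and Model

### 2.1 Notation

We use $\|\cdot\|$ for the Euclidean and operator norms, and $a_+=\max\{a,0\}$. The mean of $(x_i)_{i\in S}$ is $\bar x_S$. For $1\le b<n/2$ and $p\geq1$, put
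$$h=n-b,\qquad \beta=\frac bh,\qquad \lambda=\beta(1-\beta),\qquad \kappa_p=\beta^2\lambda^{-1/p}.$$
Then $\kappa_1=\beta/(1-\beta)=\kappa$. For $n\ge3b$ we have $\kappa_p=\Theta((b/n)^{2-1/p})$.

### 2.2 Model

An unknown set $\mathcal H$ of $h$ clients is honest. Client $i\in\mathcal H$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and the target is $f_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}f_i$. At the current model $\theta$, write $g_i=\nabla f_i(\theta)$ and $g=\nabla f_{\mathcal H}(\theta)$.

Honest clients send $x_i=g_i+\xi_i$, where $\xi_i$ is zero-mean noise. The other clients see these messages and send arbitrary vectors. The server computes an aggregate $F$ and moves to $\theta-\alpha F$.

## 3 Byzantine-Robust Federated Learning with Learnable Pair Weights

### 3.1 Problem Formulation

We learn a matrix of weights in the polytope
$$\mathcal P=\Big\{P\in\mathbb R_{\ge0}^{n\times n}:\ \sum_{i,j}P_{ij}=1,\quad w_i:=\sum_jP_{ij}\le\frac1h,\quad P_{ij}\le\frac{w_i}{h}\Big\}.$$
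For each set $S$ of $h$ clients, $\mathcal P$ contains the uniform distribution $P^S$ on $S\times S$. The last constraint forces every client with positive weight to be compared with honest clients.

Let $\mathcal M=\{M\succeq0:\operatorname{tr}M\le1\}$. For $M\in\mathcal M$ and $\rho\ge0$, the cost of a difference $x\in\mathbb R^d$ is
$$\ell_\rho(x;M)=\max\big\{\langle x,z\rangle-\rho\|z\|-\rho\sigma\ :\ 0\le\sigma\le1,\ zz^\top\preceq\sigma M\big\}.$$
Informally, a displacement of length $\rho$ is free, and the rest pays a Huber penalty in the directions favored by $M$. We minimize $\Psi(P)=\inf_{\rho\ge0}\Gamma(P,\rho)$, where
$$\Gamma(P,\rho)=2\beta\rho+\frac1{1-\beta}\max_{M\in\mathcal M}\sum_{i,j}P_{ij}\,\ell_\rho(x_i-x_j;M).\tag{2}$$

For fixed $M$ and $\rho$, minimizing over $\mathcal P$ ranks clients by their costs to their nearest neighbors, as in Multi-Krum (Blanchard et al., 2017). Giving each point its own capped distribution of neighbors goes back to Steinhardt et al. (2018). Related combinations of small displacements and outliers are studied by Nietert et al. (2024) and Pittas & Pensia (2025).

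### 3.2 Proposed Algorithm

**Algorithm 1.** The input is $x_1,\dots,x_n$ and $b$.

1. **Weight learning.** Find $P\in\mathcal P$ with $\Psi(P)\le3\inf_{\mathcal P}\Psi$. Set $F_0=\sum_iw_ix_i$ and $y_i=x_i-F_0$.

2. **Refitting.** Over $q\in[0,1]^n$ with $\sum_iq_i=h$, and $\tau\in\{\|y_1\|^2,\dots,\|y_n\|^2\}$, minimize
$$U(q,\tau)=\Big\|\sum_iq_iy_i\Big\|^2+2b\tau+2\sum_iq_i(\|y_i\|^2-\tau)_+ .$$

3. **Support selection.** While $q$ has two fractional coordinates, move mass between them until one becomes $0$ or $1$. Of the two possible endpoints, keep one with the smaller value of
$$\Phi(q)=\Big\|\sum_iq_iy_i\Big\|^2+2\sum_iq_i(1-q_i)\|y_i\|^2 .$$
At termination, $q$ is the indicator of a set $S$ of size $h$. Return $F=\bar x_S$.

Step 3 is pipage rounding (Ageev & Sviridenko, 2004). The final weights have sparsity $n-b$ and cap $1/(n-b)$, the parameters used in the analysis of FedLAW. Each model update needs one communication round.

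**Proposition 1.** *Algorithm 1 can be implemented in time polynomial in the bit length of its input.*

*Proof.* See Appendix A.

## 4 Theoretical Analyses

### 4.1 Byzantine-Resilient Analysis

**Assumption 1 (at a model $\theta$).**

**(A) Client losses.** Each honest $f_i$ has an $L$-Lipschitz gradient.

**(B) Gradient heterogeneity.** The matrix $\Sigma=\frac1h\sum_{i\in\mathcal H}(g_i-g)(g_i-g)^\top$ satisfies $\|\Sigma\|\le G^2$.

**(C) Loss heterogeneity.** For some $p\in[1,2]$ and $\varepsilon\in(0,\infty]$,
$$\Big(\frac1h\sum_{i\in\mathcal H}|f_i(\theta')-f_{\mathcal H}(\theta')|^p\Big)^{1/p}\le\varepsilon\qquad\text{whenever }\ \|\theta'-\theta\|\le r:=\sqrt{\frac{\varepsilon}{L\lambda^{1/p}}}.$$

Either (B) or (C) may be dropped by setting $G=\infty$ or $\varepsilon=\infty$. Define
$$\eta^2=\min\{\kappa G^2,\ \kappa_pL\varepsilon\}.$$

**Theorem 1 (Byzantine resilience).** *Let Assumption 1 hold, let $F$ be the output of Algorithm 1, and let $C=200$.*

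1. *If $\mathbb E\|\xi_i\|^2\le\nu^2$ for all $i\in\mathcal H$, then*
$$\|\mathbb EF-g\|\le C\big(\eta+\sqrt\kappa\,\nu\big).$$

2. *Suppose each $\xi_i$ is an average of $B$ zero-mean vectors of norm at most $R$, and all $hB$ vectors are independent. With probability at least $1-\delta$, simultaneously for all Byzantine messages,*
$$\|F-g\|\le C\big(\eta+N(\delta)\big),\qquad N(\delta):=\frac R{\sqrt B}\left(\beta\sqrt{\log\frac9\lambda}+\sqrt{\frac{\log(4/\delta)}{n-2b}}\right).$$

*Proof.* See Appendix B.

The assumptions of Parsa et al. imply those of part 1. In their notation, take $f_i$ to be the expected loss, $G=H_k$, $\nu^2=d\sigma_k^2+R_k^2/B$, and $\varepsilon=\infty$. This case already improves (1) by a factor of order $n-2b$. Part 2 controls the realized aggregate and has no dependence on $d$.

**Remark 1.** For $p=1$, condition (C) is the loss-heterogeneity condition of Parsa et al., imposed on a ball rather than at $\theta$ alone. Some neighborhood is necessary for any gain, because affine losses can agree at $\theta$ and have arbitrary gradients. The algorithm does not know $L$, $G$, $p$ or $\varepsilon$, so the theorem holds for the best valid choice of them. It also never sees loss values, so client-specific constants may be subtracted from the $f_i$ before checking (C).

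### 4.2 Convergence Analysis

**Theorem 2.** *Let $\theta_{k+1}=\theta_k-\alpha F_k$, where $0<\alpha\le1/L$ and $F_k$ is computed by Algorithm 1. Suppose Assumption 1 holds at every iterate, and the noise condition of Theorem 1(2) holds conditionally on the past. Put $\Delta=f_{\mathcal H}(\theta_0)-\inf f_{\mathcal H}$ and $E=C(\eta+N(\delta/T))$. With probability at least $1-\delta$:*

1. ***(Non-convex case.)*** $\displaystyle\frac1T\sum_{k<T}\|\nabla f_{\mathcal H}(\theta_k)\|^2\le\frac{2\Delta}{\alpha T}+E^2.$

2. ***(Strongly convex case.)*** *If $f_{\mathcal H}$ is $\mu$-strongly convex, then* $\displaystyle f_{\mathcal H}(\theta_T)-\inf f_{\mathcal H}\le(1-\alpha\mu)^T\Delta+\frac{E^2}{2\mu}.$

**Theorem 3 (Optimality).** *Fix $1\le b<n/2$, $d\ge1$, and finite $p\ge1$ and $L,G,\varepsilon>0$. There are two instances with nonnegative, $L$-smooth, $(L/4)$-strongly convex losses that satisfy the bounds in (B) and (C) on all of $\mathbb R^d$, such that:*

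1. *Every randomized algorithm, even one given all $n$ loss functions, returns $\hat\theta$ with $\mathbb E\|\nabla f_{\mathcal H}(\hat\theta)\|^2\ge\eta^2/8$ on at least one of them.*
2. *At $\theta=0$, every aggregator has $\|\mathbb EF-g\|^2\ge\eta^2/8$ on at least one of them.*

*Proofs.* See Appendix C.

With exact gradients, the minimax squared bias and the minimax stationarity floor are therefore both $\Theta(\eta^2)$. The floor in Theorem 2(2) is also optimal in order when $L/\mu$ is a constant at least $4$. We do not claim optimality of the noise terms.

## 5 Comparative Study

The next result shows that the improvement cannot come from a sharper analysis of FedLAW, NNM or SMEA. We first recall these rules.

- The rule analyzed by Parsa et al. minimizes $\sum_iw_if_i(\theta-\alpha\sum_jw_jx_j)$ over weights that are uniform on $h$ clients.
- NNM replaces each input by the mean of its $h$ nearest inputs. We allow it to be followed by any rule whose output lies in the coordinate-wise range of its inputs.
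- SMEA averages the $h$ inputs whose covariance has the smallest norm.

**Proposition 2.** *Consider exact gradients and $n\ge3b$.*

1. *There is an instance, obeying FedLAW's norm restriction, on which its rule has squared error at least $\frac b2\,\kappa\operatorname{tr}\Sigma>0$.*
2. *For each rational $\beta\in(0,1/2]$, there are instances with $L=4$, $p=2$ and $\varepsilon=2$ on which NNM and SMEA have error at least $\sqrt\beta/8$. On these instances Algorithm 1 has error $O(\beta^{3/4})$.*
3. *For $p=1$, there are instances with $L\varepsilon=O(1)$ and $\|\Sigma\|=\Omega(\log n)$.*

*Proof.* See Appendix D.

By parts 2 and 3, the gain over the covariance bound $\kappa\|\Sigma\|$ is unbounded for both $p=2$ and $p=1$.

## 6 Conclusion

Either gradient similarity or loss similarity limits the damage that Byzantine clients can cause. Learning weights on pairs of clients attains the better of the two limits, in polynomial time and for every honest majority. Our results are theoretical. The constants are not optimized, and the server solves semidefinite programs, which cost more than FedLAW's projection step. For $p>2$ the floor is still $\Theta(\eta^2)$ (Remark 2), but we do not know an efficient rule that attains it.

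## A Mathematical Foundations

The cost $\ell_\rho$ is nonnegative (take $z=0$, $\sigma=0$) and nonincreasing in $\rho$. We use three further properties:
$$\ell_{\rho+\rho'}(x+x';M)\le\ell_\rho(x;M)+\ell_{\rho'}(x';M),\tag{3}$$
$$\ell_\rho(x;uu^\top)\ge\langle x,u\rangle-2\rho\qquad\text{for }\|u\|=1,\tag{4}$$
$$\ell_\rho(x;M)\le(\|x\|-\rho)_+,\qquad\text{and}\qquad \ell_\rho(x;M)\le\frac{x^\top Mx}{4\rho}\ \text{ for }\rho>0.\tag{5}$$
Inequality (3) holds because $\ell$ is a maximum of linear functions of $(x,\rho)$. For (4), take $z=u$ and $\sigma=1$. For (5), every feasible pair satisfies $\|z\|\le1$ and $\langle x,z\rangle\le\sqrt{\sigma\,x^\top Mx}$.

**Proof of Proposition 1.** Let $\Psi^*=\inf_{\mathcal P}\Psi$. Let $D$ be the smallest radius of a closed ball that is centered at an input and contains at least $h$ inputs. Let $S$ consist of $h$ such inputs. By (5), $\Gamma(P^S,2D)=4\beta D$. Hence values $\rho>2D$ are never needed, and $P^S$ is optimal if $D=0$.

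Suppose $D>0$. Any $P\in\mathcal P$ has a row with $w_i\ge1/n$. At most $h-1$ inputs are at distance less than $D$ from $x_i$, so this row puts mass at least $w_i/h$ on the others. Thus some pair has $P_{ij}\ge n^{-3}$ and $\|x_i-x_j\|\ge D$. By (4) and $\beta\ge1/n$,
$$\Gamma(P,\rho)\ge2\beta\rho+n^{-3}(D-2\rho)_+\ge D/n^3 .$$
So $\Psi^*\ge D/n^3$.

Consider the grid $\rho=2^{1-j}D$ for $0\le j\le\lceil\log_2(4n^3)\rceil$. Rounding $\rho\in[0,2D]$ up to the grid either at most doubles $\Gamma$ or adds at most $D/n^3$. The optimum over the grid is therefore at most $2\Psi^*$. It suffices to minimize $\Gamma(\cdot,\rho)$ to additive accuracy $D/n^3$ at each grid point.

The constraint $zz^\top\preceq\sigma M$ is equivalent to $\left(\begin{smallmatrix}M&z\\z^\top&\sigma\end{smallmatrix}\right)\succeq0$. Hence the maximum in (2), taken jointly over $M$ and all $(z_{ij},\sigma_{ij})$, is a semidefinite-representable concave maximization over a bounded, strictly feasible set. Its value is a maximum of linear functions of $P$, so it is convex in $P$. The ellipsoid method evaluates it, and minimizes it over $\mathcal P$, to the required accuracy in polynomial time (Grötschel et al., 1988).

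Step 2 consists of $n$ convex quadratic programs. Step 3 makes at most $n$ moves. It ends at an integral vector, because a vector with integer sum cannot have exactly one fractional coordinate. ∎

## B Proof of Theorem 1

**Proof roadmap.** Write $\Psi_{\mathcal H}(x)=\Psi(P^{\mathcal H})$, which depends only on the honest messages. We first prove the deterministic bound $\|F-\bar x_{\mathcal H}\|\le11\Psi_{\mathcal H}(x)$. We then bound $\Psi_{\mathcal H}$ separately on the gradients and on the noise.

### B.1 Bounding the Error of the Learned Weights

Part (a) of the next lemma is the resilience property of Steinhardt et al. (2018).

**Lemma 1.**

(a) *If $q\in[0,1/h]^{\mathcal H}$ has total mass $m\ge1-\beta$, then $\|\sum_{i\in\mathcal H}q_i(x_i-\bar x_{\mathcal H})\|\le m\Psi_{\mathcal H}(x)$.*

(b) *Every $P\in\mathcal P$ satisfies $\|\sum_iw_ix_i-\bar x_{\mathcal H}\|\le\Psi(P)+\Psi_{\mathcal H}(x)$.*

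*Proof.* Translate so that $\bar x_{\mathcal H}=0$. Let $P\in\mathcal P$, and let $0\le Q\le P$ entrywise with total mass at most $\lambda$. For a unit vector $u$, (4) gives
$$\sum_{i,j}Q_{ij}\langle x_i-x_j,u\rangle\le2\lambda\rho+\sum_{i,j}P_{ij}\ell_\rho(x_i-x_j;uu^\top)\le(1-\beta)\Gamma(P,\rho).$$
Optimizing over $u$ and $\rho$ yields
$$\Big\|\sum_{i,j}Q_{ij}(x_i-x_j)\Big\|\le(1-\beta)\Psi(P).\tag{6}$$

(a) After scaling $q$ down, we may assume $m=1-\beta$. Set $Q_{ij}=q_i(1/h-q_j)$ on $\mathcal H\times\mathcal H$. Then $Q\le P^{\mathcal H}$ and $Q$ has mass $\lambda$. Since $\bar x_{\mathcal H}=0$,
$$\sum_{i,j}Q_{ij}(x_i-x_j)=\beta\sum_iq_ix_i+(1-\beta)\sum_jq_jx_j=\sum_iq_ix_i .$$
Now apply (6).

(b) Let $\omega=\sum_{i\notin\mathcal H}w_i\le\beta$. Fix $i\notin\mathcal H$ with $w_i>0$. The probability vector $(P_{ij}/w_i)_j$ has entries at most $1/h$, so its mass $m_i$ on $\mathcal H$ is at least $1-\beta$. By (a), the vector
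$$a_i=\frac1{m_iw_i}\sum_{j\in\mathcal H}P_{ij}x_j$$
has norm at most $\Psi_{\mathcal H}(x)$.

Set $Q_{ij}=(1-\beta)P_{ij}/m_i$ for such $i$ and $j\in\mathcal H$, and $Q_{ij}=0$ otherwise. Then $Q\le P$, its mass is $(1-\beta)\omega\le\lambda$, and
$$\sum_{i,j}Q_{ij}(x_i-x_j)=(1-\beta)\sum_{i\notin\mathcal H}w_i(x_i-a_i).$$
So (6) gives $\|\sum_{i\notin\mathcal H}w_ix_i\|\le\Psi(P)+\omega\Psi_{\mathcal H}(x)$. Part (a) also gives $\|\sum_{i\in\mathcal H}w_ix_i\|\le(1-\omega)\Psi_{\mathcal H}(x)$. Adding the two bounds proves (b). ∎

### B.2 Bounding the Rounding Error

**Lemma 2.** $\|F-\bar x_{\mathcal H}\|\le11\Psi_{\mathcal H}(x)$.

*Proof.* Abbreviate $\Psi_{\mathcal H}=\Psi_{\mathcal H}(x)$. Step 1 ensures $\Psi(P)\le3\Psi_{\mathcal H}$, so $\|F_0-\bar x_{\mathcal H}\|\le4\Psi_{\mathcal H}$ by Lemma 1(b).

When mass moves between coordinates $i$ and $j$, $\Phi$ is a quadratic with leading coefficient $\|y_i-y_j\|^2-2\|y_i\|^2-2\|y_j\|^2\le0$. It is thus minimized at an endpoint, and Step 3 never increases $\Phi$. Moreover,
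$$q_i(1-q_i)\|y_i\|^2\le(1-q_i)\tau+q_i(\|y_i\|^2-\tau)_+\qquad\text{and}\qquad\sum_i(1-q_i)=b,$$
so $\Phi(q)\le U(q,\tau)$. Hence $h^2\|F-F_0\|^2\le\min U$.

Let $A$ index the $b$ honest clients with the largest $\|y_i\|$. Evaluating $U$ at $q=\mathbf 1_{\mathcal H}$ and $\tau=\min_{i\in A}\|y_i\|^2$ gives
$$h^2\|F-F_0\|^2\le16h^2\Psi_{\mathcal H}^2+2\sum_{i\in A}\|y_i\|^2 .$$

For $A'\subseteq A$, Lemma 1(a) with $q=\mathbf 1_{\mathcal H\setminus A'}/h$ gives $\|\sum_{i\in A'}(x_i-\bar x_{\mathcal H})\|\le h\Psi_{\mathcal H}$. Every signed sum $\sum_{i\in A}\pm(x_i-\bar x_{\mathcal H})$ therefore has norm at most $2h\Psi_{\mathcal H}$. Averaging its square over independent uniform signs gives $\sum_{i\in A}\|x_i-\bar x_{\mathcal H}\|^2\le4h^2\Psi_{\mathcal H}^2$. Since $\sqrt b\le(b+1)/2\le h/2$,
$$\Big(\sum_{i\in A}\|y_i\|^2\Big)^{1/2}\le2h\Psi_{\mathcal H}+4\sqrt b\,\Psi_{\mathcal H}\le4h\Psi_{\mathcal H}.$$
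Thus $\|F-F_0\|\le\sqrt{48}\,\Psi_{\mathcal H}\le7\Psi_{\mathcal H}$, and the lemma follows. ∎

### B.3 From Loss Values to Gradients

Landau's (1913) inequality bounds a first derivative using the function and its second derivative. It does not suffice here, because each pair of clients in (2) has its own direction $z_{ij}$, while (C) compares the clients at a common point. The next lemma handles all admissible directions with one distribution of points. It uses Gaussian finite differences, as in Nesterov & Spokoiny (2017).

**Lemma 3.** *Let $\psi$ have a $\Lambda$-Lipschitz gradient. Let $r>0$, $M\in\mathcal M$ and $\zeta\sim\mathcal N(0,M)$. Every $v$ with $vv^\top\preceq M$ satisfies*
$$\langle\nabla\psi(\theta),v\rangle\le\Lambda r\|v\|+\frac6r\,\mathbb E\Big[|\psi(\theta+r\zeta/3)|\,\mathbf 1_{\{\|\zeta\|\le3\}}\Big].$$

*Proof.* Let $a=\langle\nabla\psi(\theta),v\rangle-\Lambda r\|v\|$. We may assume $a>0$. Take independent $t\sim\mathcal N(0,1)$ and $\zeta'\sim\mathcal N(0,M-vv^\top)$. Both $\zeta_\pm=\zeta'\pm tv$ have law $\mathcal N(0,M)$.

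Put $W=\|\zeta'\|+|t|\|v\|$ and $\mathcal A=\{W\le3\}$. We have $W^2\le3\|\zeta'\|^2+\frac32t^2\|v\|^2$ and $\mathbb E|t|^3=2\mathbb E|t|$. Therefore
$$\mathbb E\big[|t|W^2\big]\le\big(3(\operatorname{tr}M-\|v\|^2)+3\|v\|^2\big)\,\mathbb E|t|\le3\,\mathbb E|t| .$$
Markov's inequality gives $\mathbb E[|t|\mathbf 1_{\mathcal A}]\ge\frac23\mathbb E|t|=\frac23\sqrt{2/\pi}>\frac12$.

On $\mathcal A$ we have $\|\zeta_\pm\|\le3$, so the segment joining the points $\theta+r\zeta_\pm/3$ lies within distance $r$ of $\theta$. Along this segment, $\langle\nabla\psi,v\rangle\ge a$. Hence, on $\mathcal A$,
$$\frac{2r|t|}3\,a\le|\psi(\theta+r\zeta_+/3)|+|\psi(\theta+r\zeta_-/3)| .$$
Multiplying by $\mathbf 1_{\mathcal A}$ and taking expectations gives
$$\frac{ra}3\le2\,\mathbb E\big[|\psi(\theta+r\zeta/3)|\mathbf 1_{\{\|\zeta\|\le3\}}\big].\qquad∎$$

### B.4 Bounding the Heterogeneity Term

**Lemma 4.**

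(a) *Any family $(x_i)_{i\in\mathcal H}$ with covariance $\Sigma_x$ satisfies $\Psi_{\mathcal H}(x)\le2\sqrt{\kappa\|\Sigma_x\|}$.*

(b) *Under (A) and (C), $\Psi_{\mathcal H}((g_i)_i)\le18\sqrt{\kappa_pL\varepsilon}$.*

*Proof.* (a) We have
$$\frac1{h^2}\sum_{i,j\in\mathcal H}(x_i-x_j)^\top M(x_i-x_j)=2\operatorname{tr}(M\Sigma_x)\le2\|\Sigma_x\|.$$
By (5), $\Gamma(P^{\mathcal H},\rho)\le2\beta\rho+\|\Sigma_x\|/(2\rho(1-\beta))$. Minimize over $\rho$.

(b) Assume $\varepsilon<\infty$. Take $r$ as in (C), so that $\varepsilon/r=Lr\lambda^{1/p}$, and set $\rho=3Lr$. Fix $M\in\mathcal M$, let $\zeta\sim\mathcal N(0,M)$, and define
$$c_{ij}=\frac6r\,\mathbb E\Big[|(f_i-f_j)(\theta+r\zeta/3)|\,\mathbf 1_{\{\|\zeta\|\le3\}}\Big].$$
The law of $\zeta$ is the same for all pairs. Minkowski's inequality and (C) therefore give
$$\Big(\frac1{h^2}\sum_{i,j\in\mathcal H}c_{ij}^p\Big)^{1/p}\le\frac6r\cdot2\varepsilon=4\rho\lambda^{1/p}.\tag{7}$$

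Let $(z,\sigma)$ be feasible in the definition of $\ell_\rho$. If $\sigma=0$, then $z=0$. Otherwise apply Lemma 3 with $\psi=f_i-f_j$, $\Lambda=2L$ and $v=z/\sqrt\sigma$. In both cases,
$$\langle g_i-g_j,z\rangle\le2Lr\|z\|+\sqrt\sigma\,c_{ij}.$$
Since $\rho\ge2Lr$ and $1\le p\le2$,
$$\ell_\rho(g_i-g_j;M)\le\max_{0\le\sigma\le1}\big(\sqrt\sigma\,c_{ij}-\rho\sigma\big)\le\min\Big\{c_{ij},\frac{c_{ij}^2}{4\rho}\Big\}\le\frac{c_{ij}^p}{(4\rho)^{p-1}} .$$
By (7), the average of these costs is at most $4\rho\lambda$, for every $M$. Thus
$$\Gamma(P^{\mathcal H},\rho)\le2\beta\rho+4\beta\rho=18\beta Lr=18\sqrt{\kappa_pL\varepsilon}.\qquad∎$$

### B.5 Bounding the Mini-Batch Term

We use the following case of Pinelis (1994, Theorem 3.5). If $X$ is the mean of $K$ independent zero-mean vectors of norm at most $R$, then
$$\Pr(\|X\|\ge t)\le2e^{-Kt^2/(2R^2)}.\tag{8}$$

**Lemma 5.** *Under the noise condition of Theorem 1(2), $\Psi_{\mathcal H}(\xi)\le8N(\delta)$ with probability at least $1-\delta/2$.*

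*Proof.* Let $Y_i=B\|\xi_i\|^2/(4R^2)$. By (8), $\Pr(Y_i\ge t)\le2e^{-2t}$, so $\mathbb Ee^{Y_i}\le3$.

Let $m=\lceil\lambda h\rceil$. Since $\lambda h=b(n-2b)/(n-b)\ge1/2$, we have $m\le2\lambda h$. There are at most $(e/\lambda)^m$ subsets of $\mathcal H$ of size $m$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ each of them satisfies $\sum Y_i\le m\log(9/\lambda)+\log(2/\delta)$. On this event, the mean $\bar a$ of the $m$ largest norms $\|\xi_i\|$ obeys
$$\bar a\le\frac{2R}{\sqrt B}\sqrt{\log\frac9\lambda+\frac{\log(2/\delta)}m}.$$

Let $a$ be the $m$-th largest norm. By (5), $\ell_{2a}(\xi_i-\xi_j;M)\le(\|\xi_i\|-a)_++(\|\xi_j\|-a)_+$. Hence
$$\Psi_{\mathcal H}(\xi)\le4\beta a+\frac{2m(\bar a-a)}{(1-\beta)h}\le4\beta\bar a .$$
The claim follows because $\beta^2/m\le\beta^2/(\lambda h)\le1/(n-2b)$. ∎

### B.6 Assembling the Result

By (3), $\Psi_{\mathcal H}(x)\le\Psi_{\mathcal H}((g_i)_i)+\Psi_{\mathcal H}(\xi)$. Lemmas 2 and 4 then give, for all Byzantine messages,
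$$\|F-\bar x_{\mathcal H}\|\le198\,\eta+11\,\Psi_{\mathcal H}(\xi).\tag{9}$$

For part 1, Lemma 4(a) gives $\Psi_{\mathcal H}(\xi)\le2\sqrt\kappa\,(\frac1h\sum_i\|\xi_i\|^2)^{1/2}$, whose expectation is at most $2\sqrt\kappa\,\nu$. Since $\mathbb E\bar x_{\mathcal H}=g$, taking expectations in (9) proves the claim.

For part 2, (8) with $K=hB$ gives $\|\bar x_{\mathcal H}-g\|\le R\sqrt{2\log(4/\delta)/(hB)}\le2N(\delta)$ with probability at least $1-\delta/2$. Together with Lemma 5 and (9), this gives $\|F-g\|\le198\eta+90N(\delta)$ with probability at least $1-\delta$. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

By Theorem 1(2) and a union bound, with probability at least $1-\delta$ we have $\|F_k-\nabla f_{\mathcal H}(\theta_k)\|\le E$ for all $k<T$. On this event, smoothness and $\alpha L\le1$ give
$$\begin{aligned}f_{\mathcal H}(\theta_{k+1})&\le f_{\mathcal H}(\theta_k)-\alpha\langle\nabla f_{\mathcal H}(\theta_k),F_k\rangle+\frac\alpha2\|F_k\|^2\\&\le f_{\mathcal H}(\theta_k)-\frac\alpha2\|\nabla f_{\mathcal H}(\theta_k)\|^2+\frac\alpha2E^2 .\end{aligned}$$
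Summing over $k$ proves part 1. For part 2, substitute $\|\nabla f_{\mathcal H}\|^2\ge2\mu(f_{\mathcal H}-\inf f_{\mathcal H})$ and iterate. ∎

### C.2 Proof of Theorem 3

We use two indistinguishable instances, as in Karimireddy et al. (2022), with a perturbation that is bounded in value as well as in slope. Define
$$\gamma^2=\min\Big\{\frac{G^2}\lambda,\frac{L\varepsilon}{8\lambda^{1/p}}\Big\},\qquad a=\frac{4\gamma^2}L,\qquad \phi(\theta)=a\sin\frac{L\theta_1}{4\gamma},\qquad f_0(\theta)=\frac L4\|\theta\|^2+a,$$
where $\theta_1$ is the first coordinate. Give the loss $f_0$ to $n-2b$ clients, $f_0+\phi$ to $b$ clients, and $f_0-\phi$ to the remaining $b$. All losses are nonnegative, with Hessians between $\frac L4I$ and $\frac{3L}4I$.

In instance $\pm$, the honest clients are those with loss $f_0$ or $f_0\pm\phi$, so $f_{\mathcal H}=f_0\pm\beta\phi$. Every client reports according to its assigned loss. The output of any algorithm therefore has the same law in both instances.

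Condition (B) holds because $\|\Sigma\|=\lambda\|\nabla\phi\|^2\le\lambda\gamma^2\le G^2$. The left side of (C) equals
$$|\phi|\,\big(\beta(1-\beta)^p+(1-\beta)\beta^p\big)^{1/p}\le2a\lambda^{1/p}\le\varepsilon .$$

With $u=L\theta_1/(4\gamma)$, we have $\partial_1f_{\mathcal H}=\gamma(2u\pm\beta\cos u)$. At every $\theta$, the average of $\|\nabla f_{\mathcal H}\|^2$ over the two instances is at least
$$\gamma^2(4u^2+\beta^2\cos^2u)\ge\beta^2\gamma^2=\min\{\kappa G^2,\kappa_pL\varepsilon/8\}\ge\eta^2/8,$$
where we used $\sin^2u\le u^2$. This proves part 1. At $\theta=0$ the two honest gradients are $2\beta\gamma$ apart, which proves part 2. ∎

**Remark 2 (the case $p>2$).** With exact gradients, exhaustive search matches Theorem 3 for every $p\ge1$. Following Steinhardt et al. (2018), choose a set $S$ of size $h$ that minimizes
$$\mathcal R(S)=\max\{\|\bar x_A-\bar x_S\|:A\subset S,\ |A|=n-2b\}.$$
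Taking $A\subseteq S\cap\mathcal H$ shows $\|\bar x_S-g\|\le2\mathcal R(\mathcal H)$. Lemmas 1(a) and 4(a) give $\mathcal R(\mathcal H)\le2\sqrt\kappa\,G$.

For a unit vector $u$, Taylor's theorem gives
$$\langle g_i-g_j,u\rangle\le Lr+\frac{|(f_i-f_j)(\theta+ru)|+|(f_i-f_j)(\theta-ru)|}{2r}.$$
For $A\subset\mathcal H$ of size $n-2b$, the vector $\bar x_A-g$ is $\beta$ times the mean of $g_i-g_j$ over $A\times(\mathcal H\setminus A)$. These pairs form a fraction $\lambda$ of $\mathcal H\times\mathcal H$. Hölder's inequality therefore gives
$$\mathcal R(\mathcal H)\le\beta\big(Lr+2\varepsilon\lambda^{-1/p}/r\big)=3\sqrt{\kappa_pL\varepsilon}.$$
The error is thus at most $6\eta$, and the argument of Section C.1 applies.

## D Proof of Proposition 2

All examples are evaluated at $\theta=0$.

**Part 1.** Let $d=1$ and $c\ge\alpha$. One honest client and all Byzantine clients report the loss $c+\theta$. The others report the constant $c$. FedLAW's objective equals $c-\alpha(\sum_iw_ix_i)^2$, so it selects all $b+1$ clients with gradient $1$. Its error is $b/h=\beta$. Since $0<\operatorname{tr}\Sigma\le1/h$ and $\kappa\le2\beta$, we get $\beta^2\ge\frac b2\kappa\operatorname{tr}\Sigma$.

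**Part 2.** Take $h$ and $b=\beta h$ even and sufficiently large. Use coordinates $(\theta_*,\theta_0,\theta_1,\dots,\theta_h)$ with unit vectors $e_*,e_0,\dots,e_h$. Let $\gamma=h^{1/4}$, choose signs $s_i\in\{\pm1\}$ summing to zero, and set
$$f_i(\theta)=s_i\sin\theta_0+\gamma\theta_i\exp\big(-\|\theta\|^2/(2\gamma^2)\big).$$
With $t=\|\theta\|/\gamma$, the Hessian of the second term has norm at most $(3t+t^3)e^{-t^2/2}\le3$, so $L=4$ is valid. The root mean square of the $f_i$ is at most $1+te^{-t^2/2}\le2$, so (C) holds with $p=\varepsilon=2$. By Theorem 1, Algorithm 1 has error $O(\beta^{3/4})$.

The honest gradients are $g_i=s_ie_0+\gamma e_i$. Let every Byzantine client send $e_*/(2\sqrt\beta)$.

For NNM, squared distances between distinct honest inputs are at least $2\gamma^2$. The squared distance from an honest input to a Byzantine one is $1+\gamma^2+1/(4\beta)$, which is smaller for large $h$. Every neighborhood therefore contains all Byzantine inputs. Every mixed vector has $e_*$-coordinate $\sqrt\beta/2$, while that of $g$ is zero.

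For SMEA, a subset with $k\le b/4$ Byzantine inputs has variance at least $1-k/h-(k/h)^2\ge1-\beta/2$ along $e_0$. Compare this with a subset containing all Byzantine inputs and a sign-balanced honest part. Its covariance on $\operatorname{span}(e_0,e_*)$ is $\operatorname{diag}(1-\beta,(1-\beta)/4)$, and on the remaining coordinates it has norm at most $\gamma^2/h$. Its full covariance thus has norm at most $1-\beta+h^{-1/2}<1-\beta/2$. So SMEA keeps more than $b/4$ Byzantine inputs, and its error along $e_*$ is at least $\sqrt\beta/8$.

**Part 3.** Let $d=1$, $h=4^J$ and $\chi(t)=te^{-t^2/2}$. For $j=1,\dots,J$, give the loss $4^j\chi(\theta/2^j)$ to a fraction $4^{-j}$ of the honest clients. Give the loss $0$ to the rest. These losses are $3$-smooth, and
$$\frac1h\sum_{i\in\mathcal H}|f_i(\theta)|=\sum_{j=1}^J|\chi(\theta/2^j)|\le4,$$
because $|\chi(t)|\le\min\{|t|,1/|t|\}$. Hence (C) holds with $p=1$ and $\varepsilon=8$. The gradients at $0$ have second moment $J$ and mean in $(0,1)$, so $\|\Sigma\|\ge J-1=\Omega(\log n)$. ∎
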